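# SHARP LOSS BOUNDS FOR ALGORITHMICALLY OPTIMAL STRATEGIES IN MARKOV DECISION PROCESSES WITH SUMMABLE ERGODIC COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much reward is lost by following an accumulation point of finite horizon optima (an algorithmic optimum) in an undiscounted nonhomogeneous Markov decision process. States are countable, action sets are finite and rewards lie in $[0,1]$. Under every strategy, the Hajnal coefficients of the transition products beginning at stage $k$ sum to at most $A_k$. We find the exact worst case shortfall at every horizon in terms of $\{A_k\}$. If $\limsup A_k/k\le c<\infty$, the loss in average reward is at most $1-2^{-c}$, and this value is attained. For homogeneous problems with $A_k=A$ and optimal average reward $\gamma$, the worst case limiting shortfall lies between $(A-2)H(\gamma)$ and $(A+2)H(\gamma)$, where $H$ is the binary entropy. The lower bound applies to every strategy chosen without knowledge of the horizon.

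---

A nonhomogeneous Markov decision process is usually solved by lengthening a finite horizon until the early decisions settle. The strategies obtained in the limit are called algorithmically optimal. Hopp, Bean and Smith [1987] proved that they are average optimal in finite state problems that forget their past within a bounded time. Bean, Smith and Lasserre [1989] allowed denumerably many states and a memory that grows. Their measure of memory at stage $k$ is a bound, $A_k$, on a series of ergodic coefficients, and their condition is $A_k/k\to0$.

Later work has supplied other sufficient conditions. Park, Bean and Smith [1993] treat convergence of optimal average values, and Wachs, Schochetman and Smith [2011] obtain average optimality from a reachability property. Guo, Huang and Zhang [2024] and Stettner [2025] solve optimality equations on general state spaces. We know of no work that determines what is lost when the memory grows too quickly.

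We ask exactly what an algorithmic optimum is guaranteed to earn, given the sequence $\{A_k\}$. For rewards in $[0,1]$, the argument of Bean, Smith and Lasserre bounds its shortfall at horizon $N$ by $A_N$. When $A_k\sim ck$, this bounds the loss in average reward by $c$, which says nothing once $c\ge1$. In homogeneous problems with $A_k=A$, the standard bound is the span of the relative value function, which can equal $A$.

We answer the question for countable states, finite action sets and rewards in $[0,1]$. The main result compares the reward of an algorithmic optimum at one horizon with the optimal reward at another, and is sharp for every pair of horizons. Optimizing over the second horizon has two consequences. Let $\gamma$ be the optimal average reward.

First, if $\limsup A_k/k\le c<\infty$, the average reward $g$ of any algorithmic optimum satisfies
$$g^{1/(1+c)}+(1-\gamma)^{1/(1+c)}\ge1 .$$
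Equality occurs for every $c>0$ and $0<\gamma<1$, in problems with a unique algorithmic optimum. For example, if $c=1$ and $\gamma=3/4$, an algorithmic optimum earns at least $1/4$ and may earn no more.

Second, in a homogeneous problem with $A_k=A$, the limiting shortfall is at most $(A+2)H(\gamma)$, where
$$H(\gamma)=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma).$$
There are finite state problems in which no strategy does better than $(A-2)H(\gamma)$. For large $A$, the worst case value of knowing the horizon is therefore the memory times the entropy of the optimal average reward.

Section 1 gives the model. Section 2 proves the main inequality and its sharpness. Sections 3 and 4 apply it to average reward and to homogeneous problems, and Section 5 concludes.

## 1. Problem Statement

### 1.1 Notation

Our notation is adapted from Bean, Smith and Lasserre. The state space is finite or denumerable, with at least two elements. A strategy, $x$, assigns an action to every state at every stage $n=0,1,\ldots$. It determines column vectors of rewards, $R_n(x)$, and transition matrices, $P_n(x)$. Put
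$$T_k^k(x)=I,\qquad T_k^n(x)=P_k(x)\cdots P_{n-1}(x)\quad (n>k).$$

Fix the initial state. Let $V(x;N)$ be the expected undiscounted reward in stages $0,\ldots,N-1$, and let $V^*(N)=\max_xV(x;N)$. The *shortfall* of $x$ at horizon $N$ is $V^*(N)-V(x;N)$. The average reward of $x$ and the optimal average reward are
$$g(x)=\liminf_{N\to\infty}\frac{V(x;N)}{N},\qquad \gamma=\sup_xg(x).$$

For a row vector $\sigma$, write $\|\sigma\|=\frac12\sum_i|\sigma(i)|$. The Hajnal coefficient, $\tau(P)$, of a stochastic matrix is the supremum of the distances between its rows in this norm. It is convex and submultiplicative, and
$$\|\sigma P\|\le\tau(P)\|\sigma\|\quad\text{whenever }\textstyle\sum_i\sigma(i)=0. \tag{1}$$
See Dobrushin [1956].

### 1.2 Algorithmic Optimality

Let $x^*(K)$ denote any strategy attaining $V^*(K)$.

**Definition:** A strategy $x^*$ is *algorithmically optimal* if there are horizons $K_m\to\infty$ and optima $x^*(K_m)$ such that, at each stage and state, $x^*(K_m)$ agrees with $x^*$ for all large $m$.

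With finite action sets, such a strategy exists by a diagonal argument. Moreover,
$$V(x^*(K_m);N)\to V(x^*;N)\quad\text{for every }N. \tag{2}$$
Indeed, finitely many paths of length $N$ carry all but $\epsilon$ of the probability under $x^*$. For large $m$ the two strategies agree along these paths, so their values differ by at most $N\epsilon$.

### 1.3 Assumptions

The following assumptions are in force throughout.

(A1) Each state has finitely many actions at each stage.

(A2) All rewards lie in $[0,1]$.

(A3) For all $k\ge0$ and all strategies $x$, we have $\sum_{n=k}^\infty\tau(T_k^n(x))\le A_k$, where the $A_k$ are finite and $1<A_k\le1+A_{k+1}$.

Any bounded rewards can be rescaled to satisfy (A2). The first term of the series in (A3) is $\tau(I)=1$. The condition $A_k\le 1+A_{k+1}$ is a normalization: since $\tau(T_k^n)\le\tau(T_{k+1}^n)$ for $n>k$, any valid bounds may be replaced by $\min_{l\ge k}(l-k+A_l)$. No growth condition is imposed.

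## 2. A Bound Relating Two Horizons

### 2.1 Excursions

Fix a horizon $K$, a strategy $x^*$ optimal for that horizon, and an arbitrary strategy $x$. We divide the two processes into excursions, each beginning when they share a state and ending when they next do. Repeated coupling and separation is a familiar device for comparing nearby Markov chains; see Johndrow and Mattingly [2017]. Here the chains need not be close, and we use optimality within each excursion.

Let $\mu_n$ and $\nu_n$ be the state distributions at stage $n$ under $x$ and $x^*$. We define nonnegative row vectors $\mu_n^s,\nu_n^s$ for $0\le s\le n$, starting from $\mu_0^0=\nu_0^0=\mu_0$. Given the vectors at stage $n$, let $\omega_n^s$ be the componentwise minimum of $\mu_n^sP_n(x)$ and $\nu_n^sP_n(x^*)$. Set
$$\mu_{n+1}^s=\mu_n^sP_n(x)-\omega_n^s,\qquad \nu_{n+1}^s=\nu_n^sP_n(x^*)-\omega_n^s\qquad(s\le n),$$
$$\mu_{n+1}^{n+1}=\nu_{n+1}^{n+1}=\sum_{s\le n}\omega_n^s .$$

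By induction, $\sum_s\mu_n^s=\mu_n$ and $\sum_s\nu_n^s=\nu_n$. The vectors $\mu_n^s$ and $\nu_n^s$ have a common total mass, $m_n^s$, which is nonincreasing for $n\ge s$. They are equal when $n=s$ and have disjoint supports when $n>s$.

The rewards earned in excursion $s$ are
$$a_n^s=\mu_n^sR_n(x),\qquad b_n^s=\nu_n^sR_n(x^*).$$
Set $a_n^s=b_n^s=m_n^s=0$ for $n<s$. Then
$$0\le a_n^s\le m_n^s,\qquad 0\le b_n^s\le m_n^s,\qquad\sum_sm_n^s=1. \tag{3}$$
Finally, let $F_n^s=\sum_{l=n}^{K-1}m_l^s$, with $F_K^s=0$, and let
$$C_n=\min\{A_{n+1},\,2(A_n-1)\}.$$
Note that $C_n\ge A_n-1$.

**Lemma 1:** For each $s<K$:

(a) $F_n^s\le A_nm_n^s$ for $s<n<K$;

(b) $F_{n+1}^s\le C_nm_n^s$ for $s\le n<K$;

(c) $\sum_{n<K}a_n^s\le\sum_{n<K}b_n^s$.

**Proof:** Put $\sigma_n=\mu_n^s-\nu_n^s$. Then $\sigma_s=0$, $\|\sigma_n\|=m_n^s$ for $n>s$, and
$$\sigma_{n+1}=\mu_n^sP_n(x)-\nu_n^sP_n(x^*)\qquad(n\ge s). \tag{4}$$

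(a) Let $y$ be a strategy that, at each stage $n>s$, follows $x$ on the support of $\mu_n^s$ and follows $x^*$ elsewhere. Since the two supports are disjoint, (4) reads $\sigma_{n+1}=\sigma_nP_n(y)$ for $n>s$. By (1), $m_l^s\le m_n^s\,\tau(T_n^l(y))$ for $l\ge n>s$. Sum over $l$ and apply (A3).

(b) For $n>s$, part (a) gives $F_{n+1}^s\le(A_n-1)m_n^s$, which suffices. It also gives $F_{s+1}^s\le A_{s+1}m_s^s$. It remains to prove $F_{s+1}^s\le2(A_s-1)m_s^s$.

For $l>s$ we have
$$\sigma_l=\mu_s^s\,[P_s(x)-P_s(x^*)]\,T_{s+1}^l(y).$$
Given a state $i$, choose $j\ne i$. Let $y'$ and $y''$ follow $y$ after stage $s$. At stage $s$, let them take the actions of $x$ and $x^*$, respectively, in state $i$, and a common action in state $j$. The matrices $T_s^l(y')$ and $T_s^l(y'')$ have the same row $j$. By the triangle inequality, row $i$ of $[P_s(x)-P_s(x^*)]T_{s+1}^l(y)$ has norm at most
$$\tau(T_s^l(y'))+\tau(T_s^l(y'')).$$
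The sum of these bounds over $l>s$ is at most $2(A_s-1)$. Multiply by $\mu_s^s(i)$ and sum over $i$.

(c) Let $U_n$ be the vector of optimal values from stage $n$ to stage $K$, with $U_K=0$. By dynamic programming, $R_n(z)+P_n(z)U_{n+1}\le U_n$ for every strategy $z$. Also,
$$0=V^*(K)-V(x^*;K)=\sum_{n<K}\nu_n\,[U_n-R_n(x^*)-P_n(x^*)U_{n+1}].$$
Hence equality holds for $z=x^*$ on the support of $\nu_n$, which contains that of $\nu_n^s$. Using (4),
$$a_n^s-b_n^s\le\sigma_nU_n-\sigma_{n+1}U_{n+1}.$$
The right side sums to zero over $s\le n<K$. ∎

### 2.2 The Bound

Define the positive, strictly decreasing sequence
$$S_0=1,\qquad S_n=\prod_{j=0}^{n-1}\Big(1-\frac1{A_j}\Big).$$

**Definition:** Let $M,N\ge1$. If $S_M+S_N>1$, put $\kappa(M,N)=0$. Otherwise, let $k$ be the largest integer with $S_k\ge S_M+S_N$, and put
$$\delta=\frac{S_M+S_N}{S_{k+1}}-1,\qquad\theta=\min\{1,C_k\delta\},\qquad\kappa(M,N)=k+1-\theta .$$

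In the second case we have $k<\min\{M,N\}$, $0<\delta\le1/(A_k-1)$ and $k\le\kappa<k+1$. Thus $\kappa$ is, to within one stage, the time at which $S$ passes the level $S_M+S_N$.

**Theorem 2:** Assume (A1) through (A3). Let $x^*$ be algorithmically optimal, or optimal for some horizon $K\ge\max\{M,N\}$. Then
$$V^*(M)-V(x^*;N)\le M-\kappa(M,N). \tag{5}$$

**Proof:** By (2), it suffices to treat a finite horizon optimum. If $S_M+S_N>1$, the claim follows from (A2). Otherwise take $x=x^*(M)$ in Section 2.1, and let
$$D^s=\sum_{n<M}a_n^s-\sum_{n<N}b_n^s.$$
The left side of (5) equals $\sum_{s<K}D^s$. By (3), it is enough to show
$$D^s\le\theta m_k^s+\sum_{k<n<M}m_n^s. \tag{6}$$
If $s>k$, or if $s=k$ and $\theta=1$, this is immediate from (3).

In the remaining cases $s\le k$. Lemma 1(c) gives
$$D^s\le\sum_{n<K}a_n^s-\sum_{n<N}b_n^s\le\sum_{n=N}^{K-1}b_n^s\le F_N^s .$$
By Lemma 1(a), $F_{n+1}^s=F_n^s-m_n^s\le(1-1/A_n)F_n^s$ for $k<n<K$. Therefore
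$$F_M^s+F_N^s\le\frac{S_M+S_N}{S_{k+1}}F_{k+1}^s=(1+\delta)F_{k+1}^s,$$
and so
$$D^s\le\delta F_{k+1}^s+(F_{k+1}^s-F_M^s)=\delta F_{k+1}^s+\sum_{k<n<M}m_n^s .$$
If $\theta<1$, Lemma 1(b) gives $\delta F_{k+1}^s\le\delta C_km_k^s=\theta m_k^s$. If $\theta=1$, then $s<k$, and Lemma 1(a) gives $\delta F_{k+1}^s\le\delta(A_k-1)m_k^s\le m_k^s$. This proves (6). ∎

**Remark:** For $M=N$ the bound is a half-life. The shortfall at horizon $N$ is at most $N-k$ whenever $\prod_{j=k}^{N-1}(1-1/A_j)\le1/2$.

### 2.3 Sharpness

Our examples return to a fixed state with a probability that does not depend on the action. As in Ross [1968], such a return acts like a discount. Put
$$q_n=\frac{A_n-1}{A_{n+1}}\in(0,1],\qquad w_n=S_n-S_{n+1}=\frac{S_n}{A_n}.$$
Then $q_s\cdots q_{n-1}=w_n/w_s$, and $\sum_{n\ge s}w_n/w_s\le S_s/w_s=A_s$. Consequently (A3) holds whenever
$$\tau(P_n(x))\le q_n\quad\text{for all }n\text{ and }x. \tag{7}$$

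**Theorem 3:** Let $1<A_n\le1+A_{n+1}$ for all $n$, let $M,N\ge1$, and let $0<\epsilon<1$. There is a three state problem satisfying (A1) through (A3) in which every algorithmic optimum has
$$V^*(M)-V(x^*;N)\ge(1-\epsilon)\,[M-\kappa(M,N)].$$

**Proof:** Replace each $A_n$ by its minimum with $\max\{A_j:j\le\max(M,N)\}$. This only strengthens (A3) and leaves $\kappa(M,N)$ unchanged, so we may assume $S_n\to0$. Take $k$ and $\theta$ from the definition of $\kappa$, with $k=-1$ if $S_M+S_N>1$.

The states are $0,E,L$, and the initial state is $0$. From stage $k$ on, state $0$ has two actions, *early* and *late*. There are no other choices. The data are as follows.

- Before stage $k$, all rewards are zero and all transitions lead to $0$.
- At stage $k$, if $k\ge0$, let $q'=C_k/A_{k+1}=\min\{1,2q_k\}$. Early pays $(1-\epsilon)\theta$ and leads to $E$ with probability $q'$. Late pays zero and leads to $L$ with probability $q'$. States $E$ and $L$ pay zero and lead to each of $E$ and $L$ with probability $q'/2$. All remaining probability goes to $0$.
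- At a stage $n>k$, state $E$ pays $1-\epsilon$ if $n<M$, and state $L$ pays one if $n\ge N$. Otherwise they pay zero. Each stays in place with probability $q_n$ and moves to $0$ otherwise. Early and late have the rewards and transition rows of $E$ and $L$, respectively.

Condition (7) holds at every stage.

Call the stages from one visit to $0$ until just before the next a *cycle*. The law of the visit times does not depend on the strategy, and each choice affects only the reward of its own cycle. Hence, at a stage where state $0$ has positive probability, an algorithmic optimum chooses late if late has the strictly larger expected cycle reward.

For a cycle beginning at $s>k$, the expected rewards of early and late are
$$(1-\epsilon)\frac{(S_s-S_M)^+}{w_s}\qquad\text{and}\qquad\frac{\min\{S_s,S_N\}}{w_s}.$$
The second is larger because $S_s<S_M+S_N$. For $s=k$ they are
$$(1-\epsilon)\Big[\theta+C_k\frac{S_{k+1}-S_M}{S_{k+1}}\Big]\qquad\text{and}\qquad C_k\frac{S_N}{S_{k+1}}.$$
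The second is larger because $\theta\le C_k\delta$. Thus $V(x^*;N)=0$. Always choosing early earns $(1-\epsilon)(M-\kappa)$ by horizon $M$. ∎

## 3. Loss in Average Reward

A two state example shows that some loss is possible whenever $A_n/n$ does not tend to zero. Suppose $A_n\ge\rho n$ for infinitely many $n$, where $\rho>0$. For such $n$, put $b=\lfloor\rho n/2\rfloor$, so that $A_{n+i}\ge2b-i$ for $i\ge 0$. Select infinitely many disjoint nonempty blocks $[n,n+2b)$ of this kind.

Outside the blocks the reward is $1/2$. Transitions outside the blocks, and at the last stage of each block, lead to a fixed state. On entering a block we choose one of two tracks and follow it to the end. The first pays one for $b$ stages and then zero. The second pays zero for $b-1$ stages and then one. Assumption (A3) holds. Always taking the first track earns average reward $1/2$. An algorithmic optimum takes the second, and evaluation at the horizons $n+b-1$ shows that it earns at most $1/(2+\rho)$.

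We now find the largest possible loss under linear growth.

### 3.1 Linear Growth

**Theorem 4:** Assume (A1) through (A3) and $\limsup A_n/n\le c<\infty$. Every algorithmic optimum satisfies
$$g(x^*)^{1/(1+c)}+(1-\gamma)^{1/(1+c)}\ge1. \tag{8}$$

**Proof:** Fix $d>c$ and $0<t<1$. For large $k$ and all $n\ge k$,
$$\frac{S_n}{S_k}\le\exp\Big(-\sum_{j=k}^{n-1}\frac1{dj}\Big)\le\Big(\frac kn\Big)^{1/d}.$$
For large $N$, take $k=\lfloor(1-t)^dN\rfloor$ and $M=\lceil t^{-d}k\rceil$. Then $S_M\le tS_k$ and $S_N\le(1-t)S_k$, so $\kappa(M,N)\ge k$. By Theorem 2,
$$V(x^*;N)\ge k-[M-V^*(M)].$$
Now $\liminf_M V^*(M)/M\ge\gamma$. Divide by $N$, let $N\to\infty$, and then let $d\downarrow c$. This gives
$$g(x^*)\ge(1-t)^c\,[1-(1-\gamma)t^{-c}].$$
If $0<\gamma<1$, the choice $t=(1-\gamma)^{1/(1+c)}$ yields $g(x^*)\ge(1-t)^{1+c}$, which is (8). If $\gamma=1$, let $t\downarrow0$. The case $\gamma=0$ is trivial. ∎

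**Corollary 5:** Under the hypotheses of Theorem 4,
$$\gamma-g(x^*)\le1-2^{-c}.$$
Further, $\gamma>0$ implies $g(x^*)>0$, and $\gamma=1$ implies $g(x^*)=1$.

**Proof:** With $t=(1-\gamma)^{1/(1+c)}$, the loss is at most $1-t^{1+c}-(1-t)^{1+c}$. This is largest at $t=1/2$. The other claims are immediate from (8). ∎

**Remark:** The case $c=0$ is Theorem 5 of Bean, Smith and Lasserre. The proof above uses only $\gamma\le\liminf V^*(M)/M$, so the results remain true if randomized, history dependent strategies are admitted in the definition of $\gamma$.

### 3.2 Extremal Problems

One construction serves both here and in Section 4. Suppose $S_n\to0$ and $q_n<1$ for all $n$. Choose numbers $\ell$ and $e_0,e_1,\ldots$ with $0\le e_s<\ell<1$.

The *two track problem* starts in state $0$. At stage $n$, every state leads to $0$ with probability $1-q_n$, so (7) holds. A visit to $0$ begins a cycle, for which we choose the early or the late track. The other states record the track and the age of the current cycle, and offer no choice. Unless the process returns to $0$, the age increases by one.

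At stage $n\ge s$ of a cycle begun at stage $s$, consider the interval
$$J_{s,n}=[S_{n+1}/S_s,\;S_n/S_s].$$
The early track pays the fraction of $J_{s,n}$ lying in $[1-e_s,1]$. The late track pays the fraction lying in $[0,\ell]$. Unreachable states pay zero.

The cycle survives to stage $n$ with probability $w_n/w_s$, which is $A_s$ times the length of $J_{s,n}$. Its expected reward before horizon $N>s$ is therefore
$$A_s\min\{e_s,\,1-S_N/S_s\}\quad\text{(early)},\qquad A_s(\ell-S_N/S_s)^+\quad\text{(late)}. \tag{9}$$
A cycle begins at stage $s$ with probability $\pi_s>0$, where $\pi_0=1$ and $\pi_s=1-q_{s-1}$. Hence
$$\pi_sA_s=1+A_s-A_{s-1}\qquad(s\ge1). \tag{10}$$

For fixed $s$ and large $N$, late is strictly better in (9). The finite horizon optima thus converge to the strategy that always chooses late. It is the unique algorithmic optimum, and each decision has a solution horizon.

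**Theorem 6:**

(a) Let $c>0$ and $0<\gamma<1$. There is a problem satisfying (A1) through (A3) with $A_n=1+c(n+1)$ and optimal average reward $\gamma$, whose unique algorithmic optimum gives equality in (8). In particular, the loss $1-2^{-c}$ is attained.

(b) There is a problem satisfying (A1) through (A3) with $A_n=2+n\ln(n+1)$ and $\gamma=1$, whose unique algorithmic optimum has average reward zero.

**Proof:** (a) Use the two track problem with $e_s=\ell s/(s+1)$. By (10), $\pi_sA_s=1+c$ for $s\ge1$, and this also holds for $s=0$. Since $S_n=\prod_{j=1}^n(1+1/(cj))^{-1}$, we have $S_N/S_{\lfloor uN\rfloor}\to u^{1/c}$ for $0<u<1$. By (9) and bounded convergence,
$$\frac{V(x^*;N)}N\to(1+c)\int_0^1(\ell-u^{1/c})^+\,du=\ell^{1+c}.$$
In the same way, always choosing early has average reward
$$(1+c)\int_0^1\min\{\ell,1-u^{1/c}\}\,du=1-(1-\ell)^{1+c}.$$
By Theorem 4, no strategy earns more. So $\gamma=1-(1-\ell)^{1+c}$, and equality holds in (8). As $\ell$ ranges over $(0,1)$, so does $\gamma$. The choice $\ell=1/2$ gives the loss $1-2^{-c}$.

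(b) Here $\sum1/A_n=\infty$, so $S_n\to0$. Take $\ell=1/2$ and $e_s=1/4$. Fix $0<u<1$ and let $s=\lfloor un\rfloor$. Since $\sum_{j=s}^n1/A_j\to0$, we have $S_{n+1}/S_s\to1$. For large $n$, every cycle begun after stage $s$ therefore pays one at stage $n$ on the early track, and zero on the late track.

The cycle in progress at stage $n$ began at or before $s$ with probability
$$\frac{w_n}{w_s}=\frac{S_n}{S_s}\cdot\frac{A_s}{A_n}\to u.$$
As $u$ is arbitrary, the expected stage reward tends to one if we always choose early, and to zero under $x^*$. ∎

## 4. Homogeneous Problems

Suppose now that the data do not depend on the stage and that $A_n=A$ for all $n$. Put $\beta=1-1/A$, so that $S_n=\beta^n$. Assumption (A3) holds, for example, if every one step transition matrix has Hajnal coefficient at most $\beta$. No average reward is lost in this case, and the quantity of interest is the shortfall itself.

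### 4.1 Preliminary Results

**Lemma 7:** Every algorithmic optimum satisfies
$$V^*(M)-V(x^*;N)\le(M-N)^++(A+1)\ln\big(1+e^{-|M-N|/A}\big).$$
In particular, its shortfall is at most $(A+1)\ln2$ at every horizon.

**Proof:** Let $n=\min\{M,N\}$ and $z=\beta^{|M-N|}$. Since $\ln(1/\beta)\ge1/A$, we have $z\le e^{-|M-N|/A}$. By Theorem 2, it suffices to show $n-\kappa\le(A+1)\ln(1+z)$.

If $\beta^n(1+z)>1$, then $n\le A\ln(1+z)$. Otherwise put $j=n-k-1\ge0$. Then $n-\kappa=j+\theta$ and
$$\ln(1+z)=j\ln(1/\beta)+\ln(1+\delta).$$
Now $j\le Aj\ln(1/\beta)$, while
$$\theta\le\min\{1,A\delta\}\le(A+1)\frac{\delta}{1+\delta}\le(A+1)\ln(1+\delta).$$
Adding these bounds completes the proof. ∎

The next lemma is the classical convergence of value iteration; compare Federgruen, Schweitzer and Tijms [1978]. We include a proof under our assumptions.

**Lemma 8:** $V^*(N+1)-V^*(N)\to\gamma$ as $N\to\infty$.

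**Proof:** Let $u_n$ be the vector of optimal $n$ stage values, and let $\Delta_n=u_{n+1}-u_n$. For $n\ge1$, the number $\Delta_n(i)$ lies between the expectations of $\Delta_{n-1}$ under actions attaining $u_n(i)$ and $u_{n+1}(i)$. Hence $\Delta_n=Q_n\Delta_{n-1}$, where each row of $Q_n$ is a mixture of two transition rows available in that state.

The product $Q_n\cdots Q_1$ is the mean of $T_0^n(y)$ for a strategy $y$ whose actions are drawn independently. Since $\tau(T_0^l(y))$ is nonincreasing in $l$, (A3) gives $\tau(T_0^n(y))\le A/(n+1)$. By convexity, the same bound holds for $\tau(Q_n\cdots Q_1)$.

As $0\le\Delta_0\le1$, the intervals $[\inf_i\Delta_n(i),\sup_i\Delta_n(i)]$ are nested and have lengths at most $A/(n+1)$. Their common point is $\lim V^*(N)/N$. This limit equals $\gamma$ because, by Lemma 7, an algorithmic optimum has bounded shortfall. ∎

### 4.2 The Entropy Bound

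Recall that $H$ is the binary entropy in natural logarithms, with $H(0)=H(1)=0$.

**Theorem 9:**

(a) In a homogeneous problem satisfying (A1) through (A3) with $A_n=A$, every algorithmic optimum satisfies
$$\limsup_{N\to\infty}\,[V^*(N)-V(x^*;N)]\le(A+2)H(\gamma).$$

(b) For every $A>1$ and $0<\gamma<1$, there is such a problem, with finitely many states and optimal average reward $\gamma$, in which
$$\liminf_{N\to\infty}\,[V^*(N)-V(x;N)]\ge(A-2)H(\gamma)$$
for every strategy $x$, including randomized and history dependent ones.

**Proof:** Let $\eta=\min\{\gamma,1-\gamma\}$. By concavity, $H(\gamma)=H(\eta)\ge2\eta\ln2$. Thus $H(\gamma)>\eta$ when $\eta>0$.

(a) Fix an integer $d\ge0$. Apply Lemma 7 with $M=N-d$ if $\gamma\le1/2$, and with $M=N+d$ otherwise. By Lemma 8, the limit superior of the shortfall is at most
$$\eta d+(A+1)\ln(1+e^{-d/A}).$$
If $\eta=0$, let $d\to\infty$. Otherwise take $d=\lceil A\ln((1-\eta)/\eta)\rceil$. The bound is then at most
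$$\eta+(A+1)\Big[\eta\ln\frac{1-\eta}{\eta}-\ln(1-\eta)\Big]=\eta+(A+1)H(\gamma)\le(A+2)H(\gamma).$$

(b) Use the two track problem with $\ell=\gamma$ and $e_s=e<\gamma$. Rewards depend only on the track and the age $j$, so the problem is homogeneous. Once $\beta^j\le\eta$, the early track pays zero and the late track pays one. Merging these ages on each track leaves finitely many states. By (9) and (10), the algorithmic optimum $x^*$ has average reward $\gamma$. This is optimal by Corollary 5 with $c=0$.

Put
$$f_e(n)=\min\{e,1-\beta^n\}-(\gamma-\beta^n)^+.$$
Then $f_e(n)\to e-\gamma<0$, so only finitely many values are positive. Let $\lambda_s$ be the probability that a strategy $x$ begins an early cycle at stage $s$. By (9),
$$V(x;N)-V(x^*;N)=A\sum_{s<N}\lambda_sf_e(N-s). \tag{11}$$
If $\sum\lambda_s=\infty$, the right side tends to $-\infty$. If $\sum\lambda_s<\infty$, the sum of its positive terms tends to zero. In either case its limit superior is at most zero.

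For a known horizon, (11) is maximized by taking $\lambda_s=\pi_s$ when $f_e(N-s)>0$, and $\lambda_s=0$ otherwise. Since $\pi_s=1/A$ for $s\ge1$, we get $V^*(N)-V(x^*;N)=\sum_{n\ge1}f_e(n)^+$ for large $N$. Therefore every $x$ satisfies
$$\liminf_{N\to\infty}\,[V^*(N)-V(x;N)]\ge\sum_{n\ge1}f_e(n)^+. \tag{12}$$

As $e\uparrow\gamma$, the right side of (12) increases to
$$\sum_{n\ge1}\min\{\eta,\beta^n,1-\beta^n\}=\int_0^\eta\#\{n\ge1:\ y<\beta^n<1-y\}\,dy.$$
The integers counted are those in an interval of length $\ln((1-y)/y)/\ln(1/\beta)$. Since $1/\ln(1/\beta)\ge A-1$, the integral is at least
$$(A-1)\int_0^\eta\ln\frac{1-y}{y}\,dy-\eta=(A-1)H(\gamma)-\eta>(A-2)H(\gamma).$$
Choosing $e$ close enough to $\gamma$ completes the proof. ∎

**Remark:** In the problems of part (b), the relative values of the two merged states differ by $\sum_{n\ge0}\beta^n=A$. The span bound is thus no better than $A$, whatever the value of $\gamma$. The bound in part (a) tends to zero as $\gamma$ approaches zero or one.

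## 5. Summary and Conclusions

Under (A1) through (A3), the sequence $\{A_k\}$ determines exactly how far the reward of an algorithmic optimum at one horizon can fall below the optimal reward at another. Three states suffice to approach this bound.

When $A_k$ grows like $ck$, the worst loss in average reward is $1-2^{-c}$. Growth of order $k\ln k$ already permits a total loss. Both occur in problems with a unique algorithmic optimum, so the existence of solution horizons does not protect average performance. In homogeneous problems, algorithmic optima attain the least possible worst case limiting shortfall, $AH(\gamma)$, to leading order in $A$.

The extremal problems of Theorem 6 have denumerably many states, and the number of states in Theorem 9(b) grows with $A$. We have not determined the best constants in these two results for a fixed number of states.
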